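\documentclass[journal,letterpaper,final,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cE{\mathcal{E}}
\def\one{\mathbf{1}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\title{Randomness needed for squaring the Bhattacharyya parameter of $q$-ary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Channels with $q$ inputs can be polarized by drawing the combining transformation at random, so that the average Bhattacharyya parameter satisfies $Z(W^+)\le Z(W)^2$ for every channel $W$. The number of transformations that this requires is studied. For odd prime powers $q\ge7$, it is shown that the smallest set of bijections on which a uniform draw gives the inequality has exactly $\frac{q-1}{4}(1-\frac1\ell)$ elements, where $\ell$ is the least prime factor of $(q-1)/\gcd(4,q-1)$. For primes $q\ge5$ and transformations of the form $(u_1+u_2,\pi(u_2))$, the minimum over non-uniform draws is also found. A single transformation suffices if and only if $q\in\{2,3,4,5,7,9\}$. When the best of $k$ fixed transformations is selected with knowledge of the channel, the smallest constant $K$ for which $Z(W^+)\le KZ(W)^2$ can be guaranteed is of order $\max\{1,q/k\}$ for all $q$ and $k$. It equals $\max\{1,(q-1)/(8k)\}$ for prime powers $q\equiv1\pmod 4$.
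\end{abstract}
\begin{IEEEkeywords}
Bhattacharyya parameter, channel polarization, derandomization, Latin squares.
\end{IEEEkeywords}

\section{Squaring}
\label{sec:review}

Ar{\i}kan's analysis of binary polar codes~\cite{Arikan} rests on an identity: the better of the two channels synthesized from $W$ has Bhattacharyya parameter $Z(W)^2$. \c Sa\c so\u glu, Telatar and Ar{\i}kan~\cite{STA} carried this identity over to all finite input alphabets by randomizing the transformation, and they gave several ways to reduce the randomness. This note asks how far the reduction can go. We first recall the construction.

Let $W\colon\cX\to\cY$ be a discrete memoryless channel with $|\cX|=q\ge2$. Put
$$
z(x,x')=\sum_{y}\sqrt{W(y|x)W(y|x')},\qquad
Z(W)=\frac1{q(q-1)}\sum_{x\ne x'}z(x,x').
$$
By a \emph{transformation} we mean any bijection $g\colon(u_1,u_2)\mapsto(x_1,x_2)$ of $\cX^2$. It synthesizes the channels
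\begin{align*}
W_g^-(y_1,y_2\mid u_1)&=\sum_{u_2}\tfrac1q W(y_1|x_1)W(y_2|x_2),\\
W_g^+(y_1,y_2,u_1\mid u_2)&=\tfrac1q W(y_1|x_1)W(y_2|x_2).
\end{align*}
A \emph{randomized transformation of size $k$} uses $g_1,\dots,g_k$ with positive probabilities $w_1,\dots,w_k$, and appends the index to the channel output. It is \emph{uniform} if all $w_i=1/k$. The resulting channel $W^+$ has
$$
Z(W^+)=\sum_i w_iZ(W^+_{g_i}).
$$
We call a randomized transformation \emph{squaring} if
\begin{equation}
\label{eq:squaring}
Z(W^+)\le Z(W)^2\quad\text{for every channel $W$ with input alphabet $\cX$,}
\end{equation}
and \emph{exactly squaring} if equality always holds. The inequality is all that is needed for polarization; see \cite[Lemma~2, Remark~1 and Proposition~3]{STA}.

When $(\cX,+)$ is an Abelian group and $\pi$ is a permutation of $\cX$, we refer to
\begin{equation}
\label{eq:perm}
x_1=u_1+u_2,\qquad x_2=\pi(u_2)
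\end{equation}
as a \emph{permutation transformation}. It is shown in~\cite{STA} that a uniform choice among $(q-1)!$ permutations is exactly squaring. If $\cX$ is a field, the $q-1$ \emph{multipliers} $\pi(u)=ru$ are enough, and $(q-1)/2$ of them are enough if $q$ is odd. It is also observed there that the code designer can replace the random draw by a search, selecting for each channel a member with $Z(W_g^+)\le Z(W)^2$.

Later work showed that polarization itself needs no randomness. \c Sa\c so\u glu~\cite{Sasoglu} gave a fixed polarizing transformation for every $q$, Mori and Tanaka~\cite{MT} characterized the polarizing matrices over finite fields, and Nasser~\cite{Nasser} characterized the polarizing binary operations. The effect of a fixed multiplier on the entropies of the synthesized channels is studied in~\cite{ALM,DGGLW}. These results do not give the one-step guarantee~\eqref{eq:squaring} for general $q$, and we will see that no fixed transformation gives it when $q>9$. In the other direction, the computation in~\cite{STA} uses only that the random permutation sends each pair of letters to a uniformly distributed pair. By the existence theorem of Kuperberg, Lovett and Peled~\cite{KLP} for such sets of permutations, $(q-1)!$ can therefore be replaced by $q^{O(1)}$. We know of no earlier lower bound, and of no improvement on the counts of~\cite{STA} for fields.

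We will find the least size of a uniform squaring transformation for every odd prime power (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:single}). For $q\ge7$ it lies between a quarter and a half of the count in~\cite{STA}, and it depends on the factorization of $q-1$. Theorem~\ref{thm:prime} allows unequal probabilities, for permutation transformations over prime fields. Theorem~\ref{thm:list} shows that even a search needs at least $(q-1)/8$ candidates, for every $q$, and describes what is lost with fewer. When $q$ is not a prime power we determine this loss only up to a constant factor, and the least size of a squaring transformation remains open.

\section{Squaring with few transformations}
\label{sec:main}

We begin by turning~\eqref{eq:squaring} into a condition on a matrix. Let $\cE$ be the set of two-element subsets of $\cX$, and let $D=|\cE|=q(q-1)/2$. We regard $z$ as a vector in $\RR^{\cE}$, the \emph{Bhattacharyya vector} of $W$. The mean of its entries is $Z(W)$. We write $\one$ for the all-one vector and $\delta_e$ for the unit vectors.

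A transformation $g$ defines a $q\times q$ array, whose cell $(x_1,x_2)$ contains the symbol $u_1$. From the definition of $W_g^+$,
\begin{equation}
\label{eq:cells}
Z(W_g^+)=\frac1{qD}\sum z(x_1,x_1')\,z(x_2,x_2').
\end{equation}
The sum is over unordered pairs of distinct cells $(x_1,x_2)$, $(x_1',x_2')$ that contain the same symbol, and $z(x,x)=1$.

We call $g$ \emph{Latin} if its array is a Latin square, as it is for~\eqref{eq:perm}. In that case the cells containing $u$ form the graph of a permutation $\tau_u\colon x_1\mapsto x_2$. For $e,f\in\cE$ define
$$
R_g(e,f)=\#\{u\colon\tau_u(e)=f\},\qquad A_g=R_g+R_g^{T}.
$$
All rows and columns of $R_g$ sum to $q$. So $A_g$ is a symmetric matrix of nonnegative integers, with even diagonal entries and row sums $2q$. Equation~\eqref{eq:cells} becomes
\begin{equation}
\label{eq:form}
Z(W_g^+)=\frac{z^TA_gz}{2qD}.
\end{equation}
For the transformation~\eqref{eq:perm}, let $\sigma=\pi^{-1}$ and sum over $u_1$ first. This gives, for every $y\in\RR^{\cE}$,
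\begin{equation}
\label{eq:permform}
\frac{y^TA_gy}{2qD}=\frac1{q(q-1)}\sum_{a\ne b}y(a,b)\,\bar y\bigl(\sigma(b)-\sigma(a)\bigr),
\qquad\text{where }\ \bar y(d)=\frac1q\sum_x y(x,x+d).
\end{equation}

\begin{lemma}
\label{lem:realize}
Let $y\in\RR^{\cE}$ have positive entries. For all small $\epsilon>0$ there is a channel $W$ with Bhattacharyya vector $\epsilon y$. If $g$ is not Latin, then $Z(W_g^+)/Z(W)^2\to\infty$ for these channels as $\epsilon\to0$.
\end{lemma}
\begin{proof}
Take the output alphabet $\cX\cup\cE$. On input $x$, output each pair $e\ni x$ with probability $\epsilon y(e)$, and output $x$ with the remaining probability. Two distinct inputs $x,x'$ share only the output $\{x,x'\}$, so $z=\epsilon y$.

If $g$ is not Latin, two cells with the same symbol lie in one row or one column. Their term in~\eqref{eq:cells} is at least $\epsilon\min_ey(e)$, whereas $Z(W)^2=O(\epsilon^2)$.
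\end{proof}

\begin{proposition}
\label{prop:spectral}
A randomized transformation is squaring if and only if all its members are Latin and $A=\sum_iw_iA_{g_i}$ satisfies
\begin{equation}
\label{eq:negative}
y^TAy\le0\quad\text{whenever }\one^Ty=0.
\end{equation}
It is exactly squaring if and only if all its members are Latin and every entry of $A$ equals $2q/D$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:realize}, all members must be Latin. Assume they are, and write $z=Z(W)\one+y$ with $\one^Ty=0$. Since $A\one=2q\one$, equation~\eqref{eq:form} gives
$$
Z(W^+)=Z(W)^2+\frac{y^TAy}{2qD}.
$$
By Lemma~\ref{lem:realize}, every zero-sum vector has a positive multiple that arises in this way from a channel. This proves the first claim.

The symmetric matrix $A-(2q/D)\one\one^T$ annihilates $\one$. Hence it is zero if and only if its quadratic form vanishes on the zero-sum vectors, which is the second claim.
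\end{proof}

Condition~\eqref{eq:negative} says that $A$ has only one positive eigenvalue. The next lemma is a weighted version of Smith's theorem~\cite{Smith} that a connected graph with this property is complete multipartite.

\begin{lemma}
\label{lem:twins}
Let $A$ be a symmetric $n\times n$ matrix with nonnegative entries and all row sums equal to $s>0$. Suppose that $A$ satisfies~\eqref{eq:negative}.
\begin{enumerate}
\item[(i)] If row $e$ contains a zero, then $A(e,f)=0$ exactly when rows $e$ and $f$ are equal.
\item[(ii)] If the entries are integers and $s<n$, then all entries are $0$ or $1$, and $s=n(1-1/t)$ for some integer $t\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $A(e,f)=0$ with $e\ne f$, and let $y=\delta_e-\delta_f$. Then $y^TAy=A(e,e)+A(f,f)\ge0$, so $y^TAy=0$. The space of zero-sum vectors is invariant under $A$, and $A$ is negative semidefinite on it. Therefore $Ay=0$, that is, rows $e$ and $f$ are equal. In particular $A(e,e)=A(f,e)=0$.

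Thus a row that contains a zero has a zero on the diagonal. For the converse, if row $f$ equals such a row $e$, then $A(e,f)=A(f,e)=A(e,e)=0$.

(ii) Since $s<n$, every row contains a zero. Group the indices into classes of equal rows, of sizes $n_1,\dots,n_t$. By (i) and symmetry, $A$ vanishes within each class and equals a constant $a_{ij}\ge1$ between classes $i\ne j$.

Suppose that some $a_{ij}\ge2$, and order the two classes so that $n_i\le n_j$. A row in class $i$ then sums to at least $n-n_i+n_j\ge n$, a contradiction. So all $a_{ij}=1$, and $s=n-n_i$ for every $i$. Hence every class has size $n/t$, and $t\ge2$ because $s>0$.
\end{proof}

\begin{proposition}
\label{prop:structure}
For any $q$, suppose that there is a uniform squaring transformation of size $k<(q-1)/4$. Then
\begin{equation}
\label{eq:sizes}
k=\frac{q-1}4\Bigl(1-\frac1t\Bigr)
\end{equation}
for some integer $t\ge2$. Moreover, the arrays of its members and their transposes are $2k$ mutually orthogonal Latin squares.
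\end{proposition}
\begin{proof}
The integer matrix $B=\sum_iA_{g_i}$ satisfies~\eqref{eq:negative} and has row sums $2qk<D$. By Lemma~\ref{lem:twins}(ii), $2qk=D(1-1/t)$, which is~\eqref{eq:sizes}, and no entry of $B$ exceeds $1$.

Transposing the array of $g$ transposes $R_g$. So $B$ is the sum of the matrices $R$ of all $2k$ squares. If two of these squares were not orthogonal, there would be two distinct cells $(a,b)$ and $(a',b')$ in which each of the two squares repeats a symbol. Both would contribute to $B(\{a,a'\},\{b,b'\})$, making this entry at least $2$.
\end{proof}

\subsection{Prime power alphabet sizes}

Let $\cX$ be a field, and let $\Gamma=(\cX\setminus\{0\})/\{\pm1\}$. This is a cyclic group of order $m$, where $m=(q-1)/2$ for odd $q$ and $m=q-1$ for even $q$. Since $\bar z(d)=\bar z(-d)$, we may view $\bar z$ as a function on $\Gamma$. Write $W_r^+$ for the channel obtained with the multiplier $r$. By~\eqref{eq:form} and~\eqref{eq:permform},
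\begin{equation}
\label{eq:multiplier}
Z(W)=\frac1m\sum_{d\in\Gamma}\bar z(d),\qquad
Z(W_r^+)=\frac1m\sum_{d\in\Gamma}\bar z(d)\,\bar z(rd).
\end{equation}
The second quantity depends only on the image of $r$ in $\Gamma$, which is the symmetry used in~\cite{STA}. Two further savings are possible. The quantity is unchanged when $r$ is replaced by $r^{-1}$, and a whole subgroup of multipliers may be left out.

\begin{proposition}
\label{prop:subgroup}
If $H$ is a subgroup of index $t\ge2$ in $\Gamma$, then every channel satisfies
\begin{equation}
\label{eq:subgroup}
\sum_{r\in\Gamma\setminus H}Z(W_r^+)\le|\Gamma\setminus H|\,Z(W)^2.
\end{equation}
Consequently, for every divisor $t\ge2$ of $m$ there is a squaring transformation consisting of $\lceil(m-m/t)/2\rceil$ multipliers. It is uniform if $m-m/t$ is even.
\end{proposition}
\begin{proof}
Let $s_1,\dots,s_t$ be the sums of $\bar z$ over the cosets of $H$. By~\eqref{eq:multiplier} and the Cauchy--Schwarz inequality, the left side of~\eqref{eq:subgroup} equals
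$$
\frac1m\sum_{i\ne j}s_is_j\le\frac1m\Bigl(1-\frac1t\Bigr)\Bigl(\sum_is_i\Bigr)^2=\Bigl(m-\frac mt\Bigr)Z(W)^2.
$$
Now split $\Gamma\setminus H$ into the sets $\{r,r^{-1}\}$. Take one multiplier from each set, with probability proportional to the size of the set. This choice is squaring by~\eqref{eq:subgroup}. A cyclic group has at most one element of order two, so at most one of the sets is a singleton. There is none if $m-m/t$ is even.
\end{proof}

For odd $q$ and equal probabilities, no choice of bijections improves on this construction.

\begin{theorem}
\label{thm:uniform}
Let $q\ge7$ be odd, and let $\ell$ be the least prime factor of $(q-1)/\gcd(4,q-1)$. Every uniform squaring transformation has size at least
$$
\frac{q-1}4\Bigl(1-\frac1\ell\Bigr).
$$
If $q$ is a prime power, this size is attained by a set of multipliers.
\end{theorem}
\begin{proof}
Let $m=(q-1)/2$. For a positive integer $t$, the number $m-m/t$ is an even integer if and only if $t$ divides $(q-1)/\gcd(4,q-1)$. Indeed, the condition is $t\mid m$ when $m$ is odd, and $t\mid m/2$ when $m$ is even.

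A size $k\ge(q-1)/4$ satisfies the bound. For a smaller size, Proposition~\ref{prop:structure} gives $2k=m-m/t$ with $t\ge2$. Hence $t\ge\ell$, and the bound follows. For prime powers, apply Proposition~\ref{prop:subgroup} with $t=\ell$.
\end{proof}

\begin{example}
For the primes $257$ and $263$, the construction of~\cite{STA} uses $128$ and $131$ multipliers. The least sizes given by Theorem~\ref{thm:uniform} are $32$ and $65$.
\end{example}

\begin{corollary}
\label{cor:single}
There is a single transformation $g$ with $Z(W_g^+)\le Z(W)^2$ for all $q$-ary input channels if and only if $q\in\{2,3,4,5,7,9\}$.
\end{corollary}
\begin{proof}
For $q=2,3$ we have $m=1$, and~\eqref{eq:multiplier} gives equality. For $q=4,5,7,9$, apply Proposition~\ref{prop:subgroup} with $(m,t)=(3,3),(2,2),(3,3),(4,2)$, respectively.

Conversely, if $q\ge6$, then Proposition~\ref{prop:structure} applies with $k=1$. It gives $q-1=4t/(t-1)$, so $t-1$ divides $4$ and $q\in\{9,7,6\}$. It also gives two orthogonal Latin squares of order $q$. By Tarry's theorem there is no such pair of order six (see~\cite{Stinson}).
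\end{proof}

\begin{example}
For $q=5$ and $r=2$ we have $Z(W_r^+)=\bar z(1)\bar z(2)$ and $Z(W)=\frac12(\bar z(1)+\bar z(2))$. If only cyclically adjacent letters can be confused, then $\bar z(2)=0$ and $W_r^+$ is noiseless. The cells that contain a given symbol form a translate of Shannon's zero-error code for the pentagon~\cite{Shannon}.
\end{example}

\subsection{Prime alphabet sizes and unequal probabilities}

The converse in Theorem~\ref{thm:uniform} used the integrality of $B$, which is lost when the probabilities are arbitrary. For permutation transformations over a prime field, we can use instead the following theorem of R\'edei and Megyesi~\cite{Redei} (see also~\cite{LS}).

\begin{lemma}[\cite{Redei}]
\label{lem:redei}
Let $q$ be an odd prime. If $\sigma\colon\ZZ_q\to\ZZ_q$ is not affine, then the slopes $(\sigma(b)-\sigma(a))/(b-a)$, $a\ne b$, take at least $(q+3)/2$ values.
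\end{lemma}

\begin{theorem}
\label{thm:prime}
Let $q\ge5$ be prime, and consider randomized permutation transformations over $\ZZ_q$ with arbitrary probabilities.
\begin{enumerate}
\item[(i)] If such a transformation is squaring and has size $k<(q+3)/4$, then all its permutations are affine.
\item[(ii)] The least size of a squaring transformation of this kind is $\bigl\lceil\frac{q-1}4(1-\frac1{\ell'})\bigr\rceil$, where $\ell'$ is the least prime factor of $(q-1)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\sigma_1,\dots,\sigma_k$ be the inverses of the permutations. Put $c(d)=\cos(2\pi d/q)$, and define the symmetric $q\times q$ matrix
$$
F(a,b)=\sum_iw_i\,c\bigl(\sigma_i(b)-\sigma_i(a)\bigr).
$$
We first show that $F$ is circulant. Let $\gamma$ be the mean of $c(d)$ over $d\ne0$. Take any $h\in\RR^{\cE}$ with $\bar h=0$, and for real $\lambda$ set
$$
y(a,b)=c(b-a)-\gamma+\lambda h(a,b).
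$$
Then $\one^Ty=0$, and $\bar y=c-\gamma$ does not depend on $\lambda$. By~\eqref{eq:permform}, $y^TAy$ is an affine function of $\lambda$, whose slope is a positive multiple of $\sum_{a\ne b}h(a,b)F(a,b)$. By~\eqref{eq:negative} this function is bounded above, so the slope is zero.

The vectors $h$ with $\bar h=0$ form the orthogonal complement in $\RR^{\cE}$ of the vectors that depend only on $\pm(b-a)$. Hence $F(a,b)$ depends only on $b-a$ for $a\ne b$. Since also $F(a,a)=1$, the matrix $F$ is circulant.

Next let $\zeta=\exp(2\pi\sqrt{-1}/q)$, and define vectors $v_i(a)=\zeta^{\sigma_i(a)}$ and $v_{-i}(a)=\zeta^{-\sigma_i(a)}$. Then
$$
F=\frac12\sum_{i=1}^kw_i\bigl(v_iv_i^*+v_{-i}v_{-i}^*\bigr).
$$
All the weights are positive, so the range of $F$ is the span of these $2k$ vectors. Being circulant, $F$ is diagonalized by the characters $a\mapsto\zeta^{sa}$. At least $q-2k$ of the characters therefore lie in its kernel, and these are orthogonal to every $v_i$. In other words, for at least $q-2k$ values of $s$,
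$$
\sum_{a\in\ZZ_q}\zeta^{\sigma_i(a)-sa}=0\quad\text{for all }i.
$$
The minimal polynomial of $\zeta$ is $1+x+\dots+x^{q-1}$, so such a sum vanishes only if its $q$ exponents are distinct modulo $q$. In that case $s$ is not a slope of $\sigma_i$. Thus $\sigma_i$ has at most $2k<(q+3)/2$ slopes, and it is affine by Lemma~\ref{lem:redei}.

(ii) Proposition~\ref{prop:subgroup} with $t=\ell'$ attains the stated size. For the converse we must show that $2k\ge m-m/\ell'$, where $m=(q-1)/2$. This is clear if $2k\ge m$, so assume that $2k<m$.

By (i), the permutations have the form $u\mapsto r_iu+s_i$, and by~\eqref{eq:permform} the constants $s_i$ do not matter. Let $\mu$ be the distribution on $\Gamma$ obtained by placing mass $w_i/2$ on each of $r_i$ and $r_i^{-1}$. By~\eqref{eq:multiplier}, the symmetric matrix $M(d,d')=\mu(d'/d)$ satisfies $Z(W^+)=\bar z^TM\bar z/m$. Restricting~\eqref{eq:negative} to vectors that depend only on $\pm(b-a)$ shows that $M$ also satisfies~\eqref{eq:negative}.

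The support of $\mu$ has at most $2k<m$ elements, so the row of $M$ indexed by $1$ contains a zero. By Lemma~\ref{lem:twins}(i), $\mu(r)=0$ exactly when $\mu$ is invariant under multiplication by $r$. The zeros of $\mu$ thus form a subgroup of $\Gamma$. This subgroup is proper, so it has at most $m/\ell'$ elements. Hence $2k\ge m-m/\ell'$.
\end{proof}

Comparing Theorems~\ref{thm:uniform} and~\ref{thm:prime}, we see that for primes $q\ge7$ unequal probabilities reduce the number of permutations only when $q\equiv5\pmod8$. For $q=29$, for instance, they reduce it from $6$ to $4$.

\subsection{Arbitrary alphabet sizes and channel-dependent choices}

A search through a list asks for less than a random draw, since only the best member has to be good for a given channel. One may also accept a constant factor in~\eqref{eq:squaring}. Both relaxations are measured by
$$
K(q,k)=\min_{g_1,\dots,g_k}\ \sup_{W\colon Z(W)>0}\ \min_{i}\frac{Z(W_{g_i}^+)}{Z(W)^2},
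$$
where $g_1,\dots,g_k$ are arbitrary transformations, not necessarily distinct.

\begin{theorem}
\label{thm:list}
There is an absolute constant $C$ such that, for all $q\ge2$ and $k\ge1$,
$$
\max\Bigl\{1,\frac{q-1}{8k}\Bigr\}\le K(q,k)\le C\max\Bigl\{1,\frac qk\Bigr\}.
$$
If $q$ is a prime power and $q\equiv1\pmod4$, then the lower bound is the exact value for every $k$. In particular, for such $q$ the shortest list that contains, for each $W$, a member with $Z(W_g^+)\le Z(W)^2$ has length $\lceil(q-1)/8\rceil$.
\end{theorem}

For the upper bound we need a substitute for the multipliers that exists for every $q$.

\begin{proposition}
\label{prop:hash}
There is an absolute constant $C$ with the following property. For every $q\ge2$ there are permutations $\sigma_1,\dots,\sigma_q$ of $\ZZ_q$ such that
$$
\#\{r\colon\sigma_r(b)-\sigma_r(a)=d\}\le C\quad\text{for all $a\ne b$ and all $d$.}
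$$
\end{proposition}

The proof is deferred to the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
A channel whose output is independent of its input shows that $K(q,k)\ge1$. For the other lower bound, take any $g_1,\dots,g_k$ and fix $e\in\cE$. For each Latin $g_i$ choose $f_i$ with $A_{g_i}(e,f_i)\ge1$, and for the other members choose $f_i$ arbitrarily. Put
$$
y=\delta_e+\frac1k\sum_{i=1}^k\delta_{f_i}+\eta\one,\qquad\eta>0.
$$
Then $\one^Ty=2+\eta D$. For a Latin $g_i$, every term in the expansion of $y^TA_{g_i}y$ is nonnegative, and the two cross terms between $\delta_e$ and $\delta_{f_i}/k$ contribute at least $2/k$. By~\eqref{eq:form}, a channel with Bhattacharyya vector $\epsilon y$ therefore satisfies
$$
\frac{Z(W_{g_i}^+)}{Z(W)^2}\ge\frac{2/k}{2qD}\cdot\frac{D^2}{(2+\eta D)^2}=\frac{q-1}{2k(2+\eta D)^2}.
$$
By Lemma~\ref{lem:realize}, for small $\epsilon$ such a channel exists and the same inequality holds for the members that are not Latin. Letting $\eta\to0$ gives $K(q,k)\ge(q-1)/(8k)$.

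For the upper bound we may assume that $k\le q$, since $K(q,k)$ is nonincreasing in $k$. Let $g_r$ be the transformation~\eqref{eq:perm} over $\ZZ_q$ with $\pi=\sigma_r^{-1}$, where $\sigma_r$ is given by Proposition~\ref{prop:hash}. By~\eqref{eq:permform},
$$
\sum_{r=1}^kZ(W_{g_r}^+)\le\frac1{q(q-1)}\sum_{a\ne b}z(a,b)\cdot C\sum_{d\ne0}\bar z(d)=C(q-1)Z(W)^2.
$$
The smallest term on the left is thus at most $(Cq/k)Z(W)^2$.

Finally let $q\equiv1\pmod4$ be a prime power. Then $m=(q-1)/2$ is even. If $k\ge m/4$, Proposition~\ref{prop:subgroup} with $t=2$ gives $K(q,k)=1$. If $k<m/4$, let $H$ be the subgroup of index two in $\Gamma$. Its complement contains $k$ disjoint two-element sets $\{r_i,r_i^{-1}\}$. Dropping the remaining terms of~\eqref{eq:subgroup}, we get
$$
2\sum_{i=1}^kZ(W_{r_i}^+)\le\frac m2Z(W)^2.
$$
Hence $K(q,k)\le m/(4k)=(q-1)/(8k)$.
\end{proof}

The upper bounds in this proof hold for an average over the list, with weights that do not depend on $W$. For prime powers $q\equiv1\pmod4$, then, a random draw from $k$ suitable non-square multipliers has as good a worst-case guarantee as a search through any $k$ bijections.

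\section{Further Remarks}

\subsection{Exact squaring}

The counts of~\cite{STA} for fields are optimal if one insists both on equality in~\eqref{eq:squaring} and on equal probabilities. In that case, by Proposition~\ref{prop:spectral}, every entry of $B=\sum_iA_{g_i}$ equals $4k/(q-1)$. The diagonal entries are even, so $q-1$ divides $2k$. Hence $k\ge(q-1)/2$ for odd $q$, and $k\ge q-1$ for even $q$.

With unequal probabilities, the least size of an exactly squaring transformation is $\lceil q/4\rceil$ for every odd prime power $q$. For the lower bound, all entries of $B$ must be positive and its diagonal entries are even. So $2qk\ge D+1$, which gives $4k>q-1$. For the upper bound, the mean of $Z(W_r^+)$ over all $r\in\Gamma$ is $Z(W)^2$, and $\Gamma$ splits into $\lfloor m/2\rfloor+1=\lceil q/4\rceil$ sets $\{r,r^{-1}\}$.

\subsection{Fields of characteristic two}

Let $q=2^n\ge4$, and let $\ell$ be the least prime factor of $q-1$. Among uniform permutation transformations over the additive group of the field, the least size of a squaring one is $\frac{q-1}2(1-\frac1\ell)$.

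Proposition~\ref{prop:subgroup} attains this size. For the converse, note that $\tau_u(x)=\pi(x+u)$, so $\tau_u$ and $\tau_{u+d}$ send the pair $\{a,a+d\}$ to the same pair. All entries of $R_g$ are therefore even. If $k<(q-1)/2$, then Lemma~\ref{lem:twins}(ii) applies to $B/2$ and gives $2k=(q-1)(1-1/t)$. Hence $t$ divides $q-1$, and $t\ge\ell$.

\subsection{Combining unequal channels}

The savings over~\cite{STA} depend on the two combined channels being the same. Suppose that they are $W$ and $V$, and that the synthesized plus channel must have parameter at most $Z(W)Z(V)$ for all such pairs. The members are Latin as before. With $R=\sum_iw_iR_{g_i}$, the proof of Proposition~\ref{prop:spectral} gives $y^TRy'\le0$ for all zero-sum $y$ and $y'$. Changing the sign of $y$ shows that equality holds, so every entry of $R$ equals $q/D$. A row of $R$ has at most $qk$ positive entries, and thus $k\ge(q-1)/2$ for any probabilities.

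\subsection{Alphabet sizes that are not prime powers}

For every $q$ there is an exactly squaring transformation, with unequal probabilities, that consists of at most $q^3/2$ permutation transformations over $\ZZ_q$. This follows by the standard reduction of sample spaces (cf.~\cite{KM}). To each permutation $\sigma$ assign the vector of indicators of the events $\sigma(b)-\sigma(a)=d$, for $a<b$ and $d\ne0$. These vectors lie in an affine space of dimension $D(q-2)$, and their mean has all entries equal to $1/(q-1)$. By Carath\'eodory's theorem, this mean is a convex combination of at most $D(q-2)+1$ of them. By~\eqref{eq:permform}, that combination is exactly squaring.

We have not closed the gap between this bound and the lower bound $(q-1)/8$. Theorem~\ref{thm:list} shows that $q$ permutations are enough if a constant factor is tolerated. Without such a factor the question involves the existence of designs: by Proposition~\ref{prop:structure}, a uniform squaring transformation of size below $(q-1)/4$ yields at least $(q-1)/4$ mutually orthogonal Latin squares of order $q$.

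\appendix[Proof of Proposition~\ref{prop:hash}]

We start from affine maps modulo a slightly larger prime, as in the universal hashing of Carter and Wegman~\cite{CW}, and repair them at random so that they become bijections. It is enough to treat large $q$, since the remaining values can be absorbed into $C$.

By Ingham's theorem~\cite{Ingham}, the interval $[x,x+x^{2/3}]$ contains a prime for all large $x$. So there is a prime $p=q+n$ with $q^{2/3}\le n\le3q^{2/3}$. Split $\ZZ_p$ into
$$
T=\{0,\dots,q-1\}\quad\text{and}\quad I=\{q,\dots,p-1\}.
$$
Fix a set $J\subset\ZZ_p$ of size $n$ such that
\begin{equation}
\label{eq:spread}
|(rJ+s)\cap I|\le n/2\quad\text{for all $r\ne0$ and all $s$.}
\end{equation}
Such a set exists. A uniformly chosen $J$ violates~\eqref{eq:spread} for a given $(r,s)$ with probability at most $2^n(n/p)^{n/2}$, and $p^2(4n/p)^{n/2}\to0$.

Let $S=\ZZ_p\setminus J$. We will construct bijections $\sigma_r\colon S\to T$ for $r=1,\dots,q$, and identify $T$ with $\ZZ_q$ in the natural way. The required property involves arithmetic only in the range of $\sigma_r$, so $S$ may be identified with $\ZZ_q$ by any fixed bijection.

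Carry out the following steps independently for each $r$. Choose $s_r$ uniformly in $\ZZ_p$, and let $h_r(x)=rx+s_r\bmod p$. Call $x\in S$ \emph{stray} if $h_r(x)\in I$, and set $\sigma_r(x)=h_r(x)$ for the points that are not stray. The values in $T$ left unused are those in $T\cap h_r(J)$. There are as many of them as there are stray points, and by~\eqref{eq:spread} there are at least $n/2$. Complete $\sigma_r$ by a uniformly chosen bijection from the stray points to the unused values.

Fix distinct $a,b\in S$ and $d\in\{1,\dots,q-1\}$; the difference $d=0$ cannot occur. Call $r$ a \emph{hit} if $\sigma_r(b)-\sigma_r(a)\equiv d\pmod q$. This means that the integer $\sigma_r(b)-\sigma_r(a)$ is $d$ or $d-q$. We distinguish three kinds of hits.
\begin{enumerate}
\item \emph{Neither point is stray.} Then $r(b-a)$ is congruent to $d$ or $d-q$ modulo $p$. There are at most two such $r$.

\item \emph{Exactly one point is stray.} Suppose it is $b$. Then $\sigma_r(b)=h_r(j)$ for some $j\in J$, so $r(j-a)$ is congruent to $d$ or $d-q$ modulo $p$. This confines $r$ to a fixed set of at most $2n$ values. For each of them, $b$ is stray with probability $n/p$. Given $s_r$, it then receives the one required value with probability at most $2/n$. The case where $a$ is stray is symmetric. The expected number of hits of this kind is therefore at most $8n/p$.

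\item \emph{Both points are stray.} Then $r(b-a)\in I-I$, which confines $r$ to a fixed set of at most $2n$ values. For each of them, $b$ is stray with probability $n/p$. Given $s_r$ and $\sigma_r(a)$, the value $\sigma_r(b)$ is uniform on at least $n/2-1\ge n/3$ points. The expected number of hits of this kind is at most $6n/p$.
\end{enumerate}

The events that $r$ is a hit of the second or third kind are independent for different $r$, and their probabilities sum to at most $14n/p\le42q^{-1/3}$. The probability that ten or more of them occur is thus at most $(42q^{-1/3})^{10}$. There are fewer than $q^3$ triples $(a,b,d)$, and $q^3(42q^{-1/3})^{10}\to0$. Hence, for large $q$, some outcome has at most $2+9=11$ hits for every triple. \qed

\end{document}
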